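# Who Stands at the Cutoff in Randomized Threshold Designs: An Adding-Up Identity and Its Conflict with Rank Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward for crossing a threshold changes behavior, and with it the composition of the people at the cutoff. For this reason Imai, Nishida and Okamoto (2026) need rank invariance to point identify the incentive-response effect. We ask who is at the cutoff when individuals respond optimally. Pooled over thresholds, with weights given by the score density at each cutoff, these people are exactly the whole population. The identity allows arbitrary heterogeneity in technologies and effort costs. It implies that rank invariance cannot hold at all thresholds if responses are costly and some baseline characteristic rises with rank. Under an exclusion restriction on test-day luck, it also point identifies the threshold-averaged incentive-response effect and gives the average bias of rank matching exactly. We derive the sharp identified set for the entire effect curve, show that no other weighting is point identified outside degenerate cases, and give sharp bounds for designs with finitely many thresholds.

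## 1 Introduction

Scholarships, bonuses and licenses often go to those whose score reaches an announced target. A regression discontinuity (RD) design measures the effect of receiving the reward. It misses the effect of having tried to earn it, which is shared by people on both sides of the cutoff.

Imai, Nishida and Okamoto (2026; henceforth INO) call the latter the *incentive-response effect*. Measuring it requires the outcome that the people at the cutoff would have had without the scheme. A randomized control group does not supply this, because we do not know which controls would have ended up at the cutoff. INO select the controls of equal rank, and they provide bounds under weaker rank conditions.

These conditions do not use the reason scores move, which is that people want the reward. This paper asks what that motive implies about who stands at the cutoff. We have the following design in mind.

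**Example 1 (Randomized targets).** A scholarship office draws each student's target score at random and announces it before the term starts. A control group is offered nothing. A later outcome is recorded for everyone.

The answer rests on a short argument. Lowering the threshold from the top of the scale to the bottom turns a sure loss into a sure win, which is worth one prize to every individual. By the envelope theorem, each small step is worth the prize times her chance of being at the cutoff, however she adjusts her effort. Her chances of being at the cutoff therefore add up to one. So do everyone else's, and the pooled cutoff populations reproduce the population at large.

This identity has three consequences. First, the counterfactual for the pooled cutoff populations is the plain control mean, so their average incentive-response effect is identified without a rank restriction. Second, the identity conflicts with rank invariance. Rank matching uses ranks that are too low on average, by exactly the average cost of effort measured in prizes. Third, we can describe everything that optimization reveals about the effect curve. The sharp identified set is a set of couplings, and each of them is realized by a population whose ranks are *rotated* by the cost of effort.

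**Plan of the Article.** Section 2 gives an example in which rank matching finds an effect that does not exist. Section 3 contains the model and the results. Section 4 returns to the example, and Section 5 concludes. Proofs are in Appendix A.

**Related Literature.** The closest paper is INO, whose parameters we adopt. Liao (2025) also lets the running variable respond to the policy, and uses panel data, parallel trends and a conditional independence restriction. Our identification uses neither a panel nor a restriction on ranks.

Lee (2008) showed that an RD estimand weights each type by its score density at the cutoff. Our identity says that, for optimizing individuals, Lee's weights have the same integral across thresholds for every type. Cattaneo et al. (2016) derive the density weights of the pooled multi-cutoff estimand, and Bertanha (2020) averages effects over many cutoffs. When scores do not respond to the threshold, our identity is just the law of iterated expectations. To our knowledge, its survival under endogenous responses has not been noted. Okamoto and Ozaki (2024) show in an effort model that responses to the cutoff can undermine extrapolation across cutoff groups. Dong and Shen (2018) and Frandsen and Lefgren (2018) test rank restrictions with covariates. We show that costly optimization forces a violation of the restriction they test.

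The envelope and revealed-preference arguments are those of Milgrom and Segal (2002) and Rochet (1987). Georgiadis and Powell (2022) combine optimizing behavior with contract experiments for a different purpose. Turning one-sided individual inequalities into equalities through an aggregate density condition is an idea from the manipulation literature (McCrary, 2008; Ishihara and Sawada, 2020). Our restriction on luck resembles the noise assumption of Eckles et al. (2025), and our finite-design bounds use the trimming of Horowitz and Manski (1995) and Lee (2009).

## 2 Motivating Example

Ability $W$ equals $1/2$ or $-1/2$ with equal probability. A student who exerts effort $e\in[0,1/2]$ pays $e^2/2$, and her score on $[0,1)$ has distribution function
$$x-(W+e)\,x(1-x).$$
Reaching the threshold $c$ earns a prize worth one, so she chooses $e(c)=c(1-c)$. Controls choose $e=0$. The later outcome is $Y=1/2+W$ in every regime. The scheme therefore has no effect on $Y$ through any channel.

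Control scores are uniform, and the control mean of $Y$ at rank $r$ is $m(r)=1/4+r/2$. Under the threshold $c=1/2$, both types have density one at the cutoff, so the mean outcome there is $1/2$. Effort has raised all scores, however, and the cutoff now sits at rank $7/16$. Rank matching reports an effect of
$$1/2-m(7/16)=1/32 .$$
Because $m$ is linear, INO's convex and concave envelopes coincide, and their bounds collapse to the same wrong number.

Something else is preserved. The density of type $W$ at the cutoff is $1+\{W+e(c)\}(2c-1)$, and its integral over $c$ is one for both types. The next section shows that this owes nothing to the functional forms.

## 3 Randomized Thresholds with Optimizing Individuals

### 3.1 Setup

We suppress the individual index. Scores lie in $[0,1)$ whatever the individual does, and outcomes lie in $[0,1]$. A regime is a threshold $c\in[0,1]$ or the absence of a scheme, $c=\infty$. Let $X(c)$ be the potential score, and let $Y(c,d)$ abbreviate INO's potential outcome $Y(c,X(c),d)$ at treatment status $d$. Put $X^0=X(\infty)$ and $Y^0=Y(\infty,0)$. We observe the regime $C$, the score $X=X(C)$ and the outcome $Y=Y(C,\mathbf 1\{X\ge C\})$.

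Let $F_c$ and $Q_c$ be the distribution and quantile functions of $X(c)$. The rank is $R^c=F_c(X(c))$, and the rank of the cutoff is $u_c=F_c(c)$. The *type* $W$ is everything the individual knows when she acts, apart from the regime. It is unobserved and may have any dimension. All objects are assumed jointly measurable in their arguments.

**Assumption 3.1.** $C$ is independent of the type and the potential variables. Its law has an atom at $\infty$ and a positive density on $[0,1]$.

**Assumption 3.2.** (i) Each function $x\mapsto \mathbb E[Y(c,d)\mid X(c)=x]$ is continuous. (ii) Each $X(c)$ has a density $f_c$ that is continuous and positive on $(0,1)$, and $\sup_{c,x}f_c(x)<\infty$.

These adapt INO's maintained conditions to many thresholds. The next two assumptions take the place of their rank conditions.

**Assumption 3.3 (Optimization).** Type $W$ has an action set $A(W)$ and values the prize at $v(W)>0$. Action $a$ costs $k(a,W)$ and yields a score below $x$ with probability $G(x\mid a,W)$. For each $c\in[0,1]$ she takes an action $a_c(W)$ that maximizes
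$$v(W)\{1-G(c\mid a,W)\}-k(a,W),$$
and $\mathbb P[X(c)<x\mid W]=G(x\mid a_c(W),W)$.

**Assumption 3.4 (Luck).** $\mathbb E[Y^0\mid W,X(c)]=\mathbb E[Y^0\mid W]$ for every $c\in[0,1]$.

Assumption 3.3 imposes no convexity, single crossing or uniqueness. Actions may be multidimensional, and individuals may gamble or give up. The assumption says nothing about the control arm, so the presence of a scheme may crowd out motivation. It does require correct beliefs, an additively separable prize, and tastes that do not depend on the position of the threshold. Section 3.5.3 relaxes separability.

Assumption 3.4 holds if test-day luck does not affect the later outcome. It also holds if luck is drawn afresh in each regime. It leaves outcomes under the scheme unrestricted.

### 3.2 Target Parameters

For a bounded variable $Z$, write
$$\mathbb E_c[Z]=\lim_{\varepsilon\downarrow0}\mathbb E[Z\mid c-\varepsilon\le X(c)<c].$$
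This equals $\mathbb E[Z\mid X(c)=c]$ whenever that regression is continuous. Let $\mu_d(c)=\mathbb E[Y(c,d)\mid X(c)=c]$. INO's treatment-assignment, incentive-response and total effects at the cutoff, relative to no scheme, are
$$\tau(c)=\mu_1(c)-\mu_0(c),\qquad \theta(c)=\mu_0(c)-\mathbb E_c[Y^0],\qquad \Delta(c)=\tau(c)+\theta(c).$$
For almost every $c$, the data reveal $F_c$ and the two RD limits $\mu_0(c)$ and $\mu_1(c)$. The unknown is $\mathbb E_c[Y^0]$. With $m(r)=\mathbb E[Y^0\mid R^\infty=r]$, the rank-matching estimand is
$$\theta^{\mathtt{RI}}(c)=\mu_0(c)-m(u_c).$$

### 3.3 Point Identification under Optimizing Behavior

Everyone passes at threshold $0$, so $a_0$ is a least-cost action. Measure the cost of responding in prizes:
$$K_c=\frac{k(a_c,W)-k(a_0,W)}{v(W)}\ge0,\qquad \kappa(c)=\mathbb E[K_c].$$
The individual's minimized loss is
$$H(c\mid W)=\min_{a}\Big\{G(c\mid a,W)+\frac{k(a,W)-k(a_0,W)}{v(W)}\Big\}=\mathbb P[X(c)<c\mid W]+K_c. \tag{3.1}$$
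It is nondecreasing in $c$, with $H(0\mid W)=0$ and $H(1\mid W)=1$. For $s<t$, she could use $a_t$ at threshold $s$, or $a_s$ at threshold $t$. Hence
$$\mathbb P[s\le X(t)<t\mid W]\ \le\ H(t\mid W)-H(s\mid W)\ \le\ \mathbb P[s\le X(s)<t\mid W]. \tag{3.2}$$
The increments of $H(\cdot\mid W)$ thus measure her presence at the cutoff, and they sum to one. Define
$$H(c)=\mathbb E[H(c\mid W)]=u_c+\kappa(c). \tag{3.3}$$

**Proposition 1.** *Under Assumptions 3.2(ii) and 3.3, $H(t)=\int_0^t f_c(c)\,dc$. In particular, $c\mapsto f_c(c)$ is a probability density. Let $Z$ be bounded, with $\mathbb E[Z\mid W,X(c)]=\mathbb E[Z\mid W]$ for all $c\in[0,1]$. Then $\mathbb E_c[Z]$ exists for almost every $c$, and*
$$\int_0^t \mathbb E_c[Z]\,dH(c)=\mathbb E[Z\,H(t\mid W)]\qquad\text{for all }t\in[0,1]. \tag{3.4}$$
*At $t=1$ this is the adding-up identity*
$$\int_0^1 \mathbb E_c[Z]\,f_c(c)\,dc=\mathbb E[Z]. \tag{3.5}$$

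Taking $Z=Y^0$ gives the identification result.

**Proposition 2.** *Under Assumptions 3.1–3.4,*
$$\int\theta\,dH=\int_0^1\mu_0(c)f_c(c)\,dc-\mathbb E[Y\mid C=\infty].$$
*The same formula with $\mu_1$ in place of $\mu_0$ identifies $\int\Delta\,dH$.*

**Remark 1.** Suppose thresholds are drawn uniformly. By dominated convergence, the integral on the right is the limit of $\mathbb E[Y\mid -\varepsilon\le X-C<0]$. The average incentive-response effect is then the left intercept of the usual pooled RD plot minus the control mean.

**Remark 2.** Suppose $\mathbb E[Y(c,1)-Y(c,0)\mid W,X(c)]=\beta(W)$ for all $c$. Then (3.5) gives $\int\tau\,dH=\mathbb E[\beta(W)]$. The pooled RD jump is the population average effect of the reward, even though scores respond to the threshold.

**Remark 3.** Assumption 3.3 is testable. By (3.2) and Proposition 1,
$$F_c(x)-F_c(c)\ge\int_c^x f_t(t)\,dt\qquad\text{for all }c,x\in[0,1],$$
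which includes the equality $\int_0^1 f_t(t)\,dt=1$. As in Rochet (1987), these are its only restrictions on score distributions. If they hold, consider a single type whose action $s\in[0,1]$ yields $F_s$ at cost $\int_0^s f_t(t)\,dt-u_s$, with $v=1$. She finds $s=c$ optimal at threshold $c$.

### 3.4 Reassessing the Rank-Invariance Assumption

If $c$ is drawn from $H$, then $H(c)$ is uniform, so matching to rank $H(c)$ would use every control equally. Rank matching uses $u_c=H(c)-\kappa(c)$ instead. It therefore draws too heavily on low-ranked controls. We call the response *costly* if $\int\kappa\,dH>0$. By (3.3), this can be checked in the data.

**Proposition 3.** *Suppose Assumptions 3.2 and 3.3 hold.*

*(i) Let $Z$ be a bounded function of $W$ such that $\mathbb E[Z\mid R^\infty=r]$ is strictly increasing in $r$. If the response is costly, then $(Z,R^c)$ and $(Z,R^\infty)$ have different laws for a set of thresholds of positive measure. Rank invariance fails at each of them.*

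*(ii) Under Assumption 3.4,*
$$\int(\theta^{\mathtt{RI}}-\theta)\,dH=\int\{m(u_c+\kappa(c))-m(u_c)\}\,dH(c).$$
*This is strictly positive if $m$ is strictly increasing and the response is costly. If $m$ is also concave, then $\theta(c)$ lies strictly below INO's entire envelope interval for a set of thresholds of positive measure.*

*(iii) If $\mathbb E[R^\infty\mid W,X(c)]=\mathbb E[R^\infty\mid W]$ for all $c\in[0,1]$, then*
$$\int\{\mathbb E_c[R^\infty]-u_c\}\,dH(c)=\int\kappa\,dH .$$

Part (i) makes no assumption about luck, and last year's test score is a natural choice of $Z$. It also rules out rank similarity given $Z$ (Chernozhukov and Hansen, 2005). Part (iii) concerns INO's mean-rank invariance, which sets the integrand on the left to zero. Its average violation equals the average cost of effort.

**Remark 4.** The proposition concerns potential scores, so it applies even if only one threshold is ever used. It does not refute rank invariance at a particular threshold. It shows that, in this model, a valid argument for rank invariance must be specific to that threshold.

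**Remark 5.** The side conditions cannot simply be dropped. Take identical individuals with a common luck draw $U$, so that $X(c)=Q_c(U)$. Ranks are invariant even if effort is costly, and no $Z$ as in part (i) exists. If also $Y^0=U$, then Assumption 3.4 fails, and so does the formula of Proposition 2.

### 3.5 Partial Identification

#### 3.5.1 The Entire Effect Curve

Since $H(\cdot\mid W)$ rises from zero to one, it can be read as the conditional law of a latent variable $T$: the threshold at which the individual stands at the cutoff. Equation (3.4) then says that $\mathbb E_c[Y^0]=\mathbb E[Y^0\mid T=c]$. The law of $T$ is identified, so what remains unknown is its dependence on the control-arm variables. A further assumption restricts that dependence.

**Assumption 3.5 (Stable preferences).** Some least-cost action $a_\infty(W)\in A(W)$ satisfies $\mathbb P[X^0<x\mid W]=G(x\mid a_\infty(W),W)$. Moreover, $\mathbb E[Y^0\mid W,X^0]=\mathbb E[Y^0\mid W]$.

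Under this assumption, (3.1) gives $H(x\mid W)\le\mathbb P[X^0<x\mid W]$. Let $\Pi$ be the set of laws of $(X^0,Y^0,T)$ in which $(X^0,Y^0)$ has its control-arm law and $T\sim H$. Let $\Pi^{\le}$ be the subset with $X^0\le T$ almost surely.

**Proposition 4.** *Suppose Assumptions 3.1–3.4 hold.*

*(i) Up to null sets of thresholds, the sharp identified set for the function $\theta$ is*
$$\big\{\,c\mapsto\mu_0(c)-\mathbb E_\pi[Y^0\mid T=c]\ :\ \pi\in\Pi\,\big\}.$$
*If Assumption 3.5 is added, the same holds with $\Pi^{\le}$ in place of $\Pi$.*

*(ii) Suppose $\operatorname{Var}(Y^0\mid X^0)>0$ almost surely. If Assumption 3.5 is imposed, suppose also that $H<F_\infty$ on $(0,1)$. Then, for $\omega\in L^1(H)$, the average $\int\omega\,\theta\,dH$ is point identified if and only if $\omega$ is constant almost everywhere.*

Sharpness requires a population that reproduces every $F_c$ while each member optimizes against all thresholds. One construction does this for every coupling. It gives the individual the rank $H(T)-\kappa(c)$ modulo one under threshold $c$.

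**Remark 6.** Sharp bounds on any weighted average are thus values of an optimal transport problem. Under Assumption 3.5, the problem carries an order constraint of the kind studied by Nutz and Wang (2022), and simple outer bounds follow. Let $\delta(t)=F_\infty(t)-H(t)=\mathbb P[X^0<t\le T]$. The indicators of $s\le T<t$ and $s\le X^0<t$ differ by $\mathbf 1\{X^0<s\le T\}-\mathbf 1\{X^0<t\le T\}$, so
$$-\delta(s)\ \le\ \int_s^t\theta\,dH-\Big(\int_s^t\mu_0\,dH-\mathbb E[Y^0\mathbf 1\{s\le X^0<t\}]\Big)\ \le\ \delta(t).$$
These bounds depend on the strength of the response only at the two endpoints.

#### 3.5.2 Finitely Many Thresholds

Now let $C$ take the values $0<c_1<\dots<c_J\le1$ and $\infty$, and put $c_0=0$. Call $N_j=\{c_{j-1}\le X(c_j)<c_j\}$ a *near miss* in arm $j$. Let $p=\sum_j\mathbb P[N_j]$, and define
$$\bar\theta_J=\frac1p\sum_j\mathbb E\big[\{Y(c_j,0)-Y^0\}\mathbf 1_{N_j}\big],\qquad \bar\mu_J=\frac1p\sum_j\mathbb E\big[Y(c_j,0)\mathbf 1_{N_j}\big].$$
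The first is the incentive-response effect among pooled near misses. The second is their observed mean outcome. Summing the left inequality in (3.2) gives
$$n(W):=\sum_j\mathbb P[N_j\mid W]\le1. \tag{3.6}$$
No type is counted more than once, so the pooled near misses form a subpopulation of known size $p$.

**Proposition 5.** *In this design, suppose $C$ is randomly assigned and Assumptions 3.2–3.4 hold. Let $q$ be the quantile function of $Y^0$. Then $p\le1$, and the sharp identified set for $\bar\theta_J$ is*
$$\Big[\bar\mu_J-\frac1p\int_{1-p}^1q(r)\,dr,\ \ \bar\mu_J-\frac1p\int_0^pq(r)\,dr\Big].$$
*Its length is at most $(1-p)/p$. If $c_j=j/J$ and $f_c(x)$ is $L$-Lipschitz in $c\in[0,1]$ for every $x$, then $1-p\le L/(2J)$.*

#### 3.5.3 Nonseparable Payoffs

The prize may be worth more to someone who has studied, or individuals may weight probabilities nonlinearly. To allow for this, replace the payoff in Assumption 3.3 by $\Psi(1-G(c\mid a,W),a,W)$, where for some $\Gamma\ge1$,
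$$v(W)(r'-r)\le\Psi(r',a,W)-\Psi(r,a,W)\le\Gamma v(W)(r'-r)\qquad\text{for all } r<r'. \tag{3.7}$$

**Proposition 6.** *Suppose Assumptions 3.1–3.4 hold with this payoff. Suppose also that each $X(c)$ has a conditional density $f_c(\cdot\mid W)$, continuous on $(0,1)$ and bounded by a common constant. Then $\nu=\int_0^1f_c(c)\,dc$ lies in $[1/\Gamma,\Gamma]$, and*
$$\Big|\frac1\nu\int_0^1\theta(c)f_c(c)\,dc-\Big(\frac1\nu\int_0^1\mu_0(c)f_c(c)\,dc-\mathbb E[Y\mid C=\infty]\Big)\Big|\le\frac{\Gamma-1}{\Gamma+1}.$$

We do not claim that this last bound is sharp.

## 4 Numerical Illustration

In the example of Section 2,
$$u_c=c-e(c)^2,\qquad \kappa(c)=e(c)^2/2,\qquad H(c)=c-e(c)^2/2 .$$
Proposition 2 returns the true average effect, zero. Since $\int\kappa\,dH=1/60$ and $m$ has slope $1/2$, rank matching returns $1/120$ on average. Matching controls on the score instead returns $-1/120$.

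With the thresholds $c_j=j/J$, direct summation gives $1-p=(J^2-1)/(6J^3)$ and $\bar\mu_J=1/2$. The identified set in Proposition 5 has endpoints $\pm(1-p)/(2p)$.

| Thresholds $J$ | 2 | 5 | 10 |
|---|---|---|---|
| $p$ | 0.9375 | 0.9680 | 0.9835 |
| Bounds on $\bar\theta_J$ | $\pm0.033$ | $\pm0.017$ | $\pm0.008$ |

The sign in Proposition 3(ii) holds only on average. Here $\theta^{\mathtt{RI}}(0.5)\approx0.031$, but $\theta^{\mathtt{RI}}(0.9)\approx-0.009$. Our results therefore do not sign the bias of INO's estimate for Malawi, which comes from a single threshold.

## 5 Conclusion

Optimal responses change who stands at each cutoff, but the cutoffs taken together still represent everyone equally. When effort is costly and ranks reflect ability, this is inconsistent with rank invariance at all thresholds. It also makes rank invariance unnecessary for one average of the incentive-response effect, and in general for only that one. The price is a behavioral model, a restriction on luck, and a design whose thresholds span the score range. Such a design also tests the behavioral model, since the densities at its cutoffs must integrate to one.

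## References

Bertanha, M. (2020). Regression discontinuity design with many thresholds. *Journal of Econometrics* 218.

Cattaneo, M., Keele, L., Titiunik, R., and Vazquez-Bare, G. (2016). Interpreting regression discontinuity designs with multiple cutoffs. *Journal of Politics* 78.

Chernozhukov, V., and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Dong, Y., and Shen, S. (2018). Testing for rank invariance or similarity in program evaluation. *Review of Economics and Statistics* 100.

Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika*; arXiv:2004.09458.

Frandsen, B., and Lefgren, L. (2018). Testing rank similarity. *Review of Economics and Statistics* 100.

Georgiadis, G., and Powell, M. (2022). A/B contracts. *American Economic Review* 112.

Horowitz, J., and Manski, C. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

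Imai, S., Nishida, K., and Okamoto, Y. (2026). Evaluating threshold policies in randomized threshold designs: A cautionary tale for regression discontinuity designs. arXiv:2610.02938.

Ishihara, T., and Sawada, M. (2020). Manipulation-robust regression discontinuity designs. arXiv:2009.07551.

Lee, D. (2008). Randomized experiments from non-random selection in U.S. House elections. *Journal of Econometrics* 142.

Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Liao, M. (2025). Treatment effects in the regression discontinuity model with counterfactual cutoff and distorted running variables. arXiv:2511.22886.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. *Journal of Econometrics* 142.

Milgrom, P., and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70.

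Nutz, M., and Wang, R. (2022). The directional optimal transport. *Annals of Applied Probability* 32.

Okamoto, Y., and Ozaki, Y. (2024). Bounds on extrapolated treatment effects in regression discontinuity designs. arXiv:2412.04265.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139.

## Appendix A Proofs

**Proof of Proposition 1.** Taking expectations in (3.2) gives
$$F_t(t)-F_t(s)\le H(t)-H(s)\le F_s(t)-F_s(s).$$
The densities are uniformly bounded, so $H$ is Lipschitz. Let $c\in(0,1)$ be a point where $H$ is differentiable. The left inequality with $s\uparrow t=c$ gives $H'(c)\ge f_c(c)$. The right inequality with $t\downarrow s=c$ gives $H'(c)\le f_c(c)$. Since $H(0)=0$ and $H(1)=1$, the first claim follows. In particular, $H$ is continuous and strictly increasing, and it has the same null sets as Lebesgue measure.

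For (3.4), an affine transformation lets us assume $0\le Z\le1$. Put $z=\mathbb E[Z\mid W]$ and $M(t)=\mathbb E[zH(t\mid W)]$. For $s<t$ we have $0\le M(t)-M(s)\le H(t)-H(s)$, so $M$ is Lipschitz. Fix $c\in(0,1)$ where both $H$ and $M$ are differentiable, and define
$$D_\varepsilon=H(c\mid W)-H(c-\varepsilon\mid W)-\mathbb P[c-\varepsilon\le X(c)<c\mid W].$$
By (3.2), $D_\varepsilon\ge0$. Since $H'(c)=f_c(c)$, we have $\mathbb E[D_\varepsilon]=o(\varepsilon)$, and hence $\mathbb E[zD_\varepsilon]=o(\varepsilon)$. The hypothesis on $Z$ now gives
$$\mathbb E[Z\mathbf 1\{c-\varepsilon\le X(c)<c\}]=M(c)-M(c-\varepsilon)-\mathbb E[zD_\varepsilon]=\varepsilon M'(c)+o(\varepsilon).$$
The event has probability $\varepsilon f_c(c)+o(\varepsilon)$, so $\mathbb E_c[Z]=M'(c)/f_c(c)$. Integrating against $dH$ proves (3.4). Equation (3.5) follows from $H(1\mid W)=1$. ∎

**Proof of Proposition 2.** Assumption 3.4 allows $Z=Y^0$ in (3.5), so $\int\theta\,dH=\int\mu_0\,dH-\mathbb E[Y^0]$. By Assumption 3.1, $\mathbb E[Y^0]=\mathbb E[Y\mid C=\infty]$, and the data identify the joint law of score and outcome in almost every arm. By Assumption 3.2, this law determines $f_c(c)$ and the one-sided regression limits $\mu_0(c)$ and $\mu_1(c)$. Adding $\int\tau\,dH$ gives the claim for $\Delta$. ∎

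**Proof of Proposition 3.** We use repeatedly that $\int g(H(c))\,dH(c)=\int_0^1g(r)\,dr$.

(i) Let $\zeta(r)=\mathbb E[Z\mid R^\infty=r]$, and suppose the two laws agree for almost every $c$. For such $c$, the mean of $Z$ given $c-\varepsilon\le X(c)<c$ is an average of $\zeta$ over ranks below $u_c$. Hence $\mathbb E_c[Z]\le\zeta(u_c)$. By (3.5) and (3.3),
$$\mathbb E[Z]=\int\mathbb E_c[Z]\,dH\le\int\zeta(H(c)-\kappa(c))\,dH<\int\zeta(H(c))\,dH=\mathbb E[Z].$$
The strict inequality holds because $\zeta$ is strictly increasing and the response is costly. This is a contradiction.

(ii) We have $\theta^{\mathtt{RI}}(c)-\theta(c)=\mathbb E_c[Y^0]-m(u_c)$, and
$$\int\mathbb E_c[Y^0]\,dH=\mathbb E[Y^0]=\int m(H(c))\,dH.$$
Substituting (3.3) gives the formula and its sign. The lower endpoint of INO's interval (their Proposition 2) is $\mu_0(c)$ minus the least concave majorant of $m$ at $u_c$. For concave $m$ this endpoint is $\theta^{\mathtt{RI}}(c)$, which exceeds $\theta(c)$ on a set of positive measure.

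(iii) By (3.5), $\int\mathbb E_c[R^\infty]\,dH=1/2=\int H\,dH$. Subtract $\int u_c\,dH$ and use (3.3). ∎

**Proof of Proposition 4.** *Validity in (i).* Let $V$ be uniform and independent of $W$, with $\mathbb E[Y^0\mid W,V]=\mathbb E[Y^0\mid W]$. Set $T=\inf\{t:H(t\mid W)\ge V\}$. Then
$$\{T<t\}\subseteq\{V\le H(t\mid W)\}\subseteq\{T\le t\}.$$
The middle event has probability $H(t)$, which is continuous in $t$. Hence $T\sim H$, and the three events agree almost surely. By (3.4),
$$\mathbb E[Y^0\mathbf 1\{T\le t\}]=\mathbb E[Y^0H(t\mid W)]=\int_0^t\mathbb E_c[Y^0]\,dH(c).$$
Thus $\mathbb E_c[Y^0]=\mathbb E[Y^0\mid T=c]$ almost everywhere. Taking $V$ independent of everything else proves validity for $\Pi$.

Under Assumption 3.5, write $G_0(x)=\mathbb P[X^0<x\mid W]$ and take instead
$$V=G_0(X^0)+\xi\{G_0(X^0+)-G_0(X^0)\},$$
with $\xi$ an independent uniform variable. This is the distributional transform of $X^0$ given $W$, which is uniform conditionally on $W$ (Rüschendorf, 2009). The required mean independence follows from Assumption 3.5. On the event $\{T<t\le X^0\}$,
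$$V\le H(t\mid W)\le G_0(t)\le V.$$
So $V=G_0(t)$ there, and the event is null. A union over rational $t$ gives $X^0\le T$ almost surely.

*Sharpness in (i).* Fix a model that generates the data, with its $F_c$, $\kappa$ and $H$. Taking expectations in (3.1) gives
$$F_s(c)+\kappa(s)\ge H(c)\qquad\text{for all }s,c\in[0,1]. \tag{A.1}$$
Also $\kappa(0)=0$ and $0\le\kappa\le1$. Given $\pi\in\Pi$, draw $(X^0,Y^0,T)\sim\pi$, and set $U=H(T)$, $W=(X^0,Y^0,U)$ and $v=1$. Write $\langle\cdot\rangle$ for the fractional part, a device that also appears in INO's sharpness proof. Let the actions be $s\in[0,1]$, with
$$\text{score }\ Q_s(\langle U-\kappa(s)\rangle),\qquad\text{cost }\ \mathbf 1\{U<\kappa(s)\}.$$
Since $U$ is uniform, the population's scores under action $s$ have law $F_s$.

Let $\ell(s,c)$ be the loss from action $s$ at threshold $c$, that is, the cost plus the indicator of failing. There are two cases.

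- If $U<\kappa(s)$, then $\ell(s,c)\ge1$. When $s=c$, the rank is $U+1-\kappa(c)\ge u_c$, because $u_c+\kappa(c)\le1$. She passes, so $\ell(c,c)=1=\mathbf 1\{U<H(c)\}$.
- If $U\ge\kappa(s)$, then $\ell(s,c)=\mathbf 1\{U<F_s(c)+\kappa(s)\}$. By (A.1) this is at least $\mathbf 1\{U<H(c)\}$, with equality when $s=c$.

In both cases,
$$\ell(s,c)\ge\ell(c,c)=\mathbf 1\{U<H(c)\}=\mathbf 1\{T<c\}. \tag{A.2}$$
So $a_c=c$ is optimal for every type, and Assumption 3.3 holds.

Next, draw $(Y(c,0),Y(c,1))$ from its conditional law given $X(c)$ in the original model, using independent randomness. Draw $C$ independently. The observed law is unchanged, and Assumptions 3.1 and 3.2 are inherited. Assumption 3.4 holds because $Y^0$ is a function of $W$.

If $\pi\in\Pi^{\le}$, add an action $a_\infty$ with score $X^0$ and cost zero. Its loss is $\mathbf 1\{X^0<c\}\ge\mathbf 1\{T<c\}$. Hence $a_c=c$ remains optimal, and Assumption 3.5 holds.

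In the constructed model, $H(t\mid W)=\mathbf 1\{T<t\}$ by (A.2). Equation (3.4) then gives $\mathbb E_c[Y^0]=\mathbb E_\pi[Y^0\mid T=c]$ almost everywhere, as required.

*Part (ii).* By (i), the possible values of the average are $\int\omega\mu_0\,dH-\mathbb E_\pi[Y^0\omega(T)]$. These do not depend on $\pi$ if $\omega$ is constant.

Suppose $\omega$ is not almost everywhere constant. Since $(0,1)$ is connected, there is a point $t$ such that $\omega$ is not almost everywhere constant on any neighborhood of $t$. Let $I\subset(0,1)$ be an open interval containing $t$, and put
$$T_0=H^{-1}(F_\infty(X^0)),\qquad S=\{T_0\in I\}.$$
Under Assumption 3.5, we have $X^0\le T_0$ and $Q_\infty(H(t))<t$. By continuity, we may then choose $I$ so short that $X^0<\inf I$ on $S$.

Let $H_I$ be the law $H$ conditioned on $I$, let $\bar\omega=\int\omega\,dH_I$, and let $\phi=\mathbf 1\{\omega>\bar\omega\}-H_I(\omega>\bar\omega)$. Then $|\phi|\le1$, $\int\phi\,dH_I=0$ and $\int\phi\,\omega\,dH_I>0$. For $\lambda\in[0,1]$, set $T=T_0$ off $S$. On $S$, draw $T$ given $(X^0,Y^0)$ with density
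$$1+\lambda\,(Y^0-\mathbb E[Y^0\mid X^0])\,\phi(\cdot)$$
with respect to $H_I$. This density is nonnegative, and its conditional mean given $X^0$ is one. Since $S$ is determined by $X^0$, it follows that $T\sim H$. The resulting law lies in $\Pi$, and in $\Pi^{\le}$ under Assumption 3.5. Finally, $\mathbb E[Y^0\omega(T)]$ is affine in $\lambda$ with slope
$$\mathbb E[\mathbf 1_S\operatorname{Var}(Y^0\mid X^0)]\int\phi\,\omega\,dH_I>0.$$
The average is therefore not point identified. ∎

**Remark 7.** The constructed individuals control their scores exactly. Under Assumptions 3.1–3.4 this is inessential. Replace $U$ in the score by $\tilde U=\langle U+\eta\rangle$, where $\eta$ is independent luck with a continuous density supported on $[-\varepsilon,\varepsilon]$. Let the cost be $\mathbb P[\tilde U<\kappa(s)\mid W]$. Averaging (A.2) over $\eta$ preserves optimality, and each type now has a continuous score density, as in Lee (2008). The function $r\mapsto\mathbb E[Y^0\mid U=r]$ is replaced by a circular convolution, which converges to it in $L^1$ as $\varepsilon\to0$. Requiring imprecise control therefore leaves the $L^1(H)$ closure of the identified set unchanged.

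**Proof of Proposition 5.** By (3.6), $0\le n(W)\le1$, so $p=\mathbb E[n(W)]\le1$. By Assumption 3.4,
$$\sum_j\mathbb E[Y^0\mathbf 1_{N_j}]=\mathbb E[Y^0n(W)].$$
Among weights in $[0,1]$ with mean $p$, this expectation is largest when the weight selects the top fraction $p$ of $Y^0$. It is smallest when the weight selects the bottom fraction. This proves validity.

For sharpness, apply the construction in the proof of Proposition 4 to a model that generates the data. In the constructed model,
$$N_j=\{H(c_j)-\mathbb P[N_j]\le U<H(c_j)\}.$$
These events are disjoint, because $\mathbb P[N_j]\le H(c_j)-H(c_{j-1})$ by (3.2). Their union has probability $p$. The coupling of $U$ with $Y^0$ is arbitrary, so the union can be matched with either extreme fraction of $Y^0$. Mixtures of the two couplings give all intermediate values.

The length of the interval is
$$\frac1p\Big(\int_p^1q-\int_0^{1-p}q\Big)\le\frac{1-p}{p}.$$
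For $c_j=j/J$, Proposition 1 gives
$$1-p=\sum_j\int_{c_{j-1}}^{c_j}\{f_t(t)-f_{c_j}(t)\}\,dt\le\sum_j\int_{c_{j-1}}^{c_j}L(c_j-t)\,dt=\frac L{2J}.\qquad∎$$

**Proof of Proposition 6.** Fix $W$, and let $B(c)$ be the maximized payoff divided by $v(W)$. Exchanging actions as in (3.2) and using (3.7), we obtain for $s<t$
$$\mathbb P[s\le X(t)<t\mid W]\le B(s)-B(t)\le\Gamma\,\mathbb P[s\le X(s)<t\mid W].$$
Hence $B$ is Lipschitz, and $f_c(c\mid W)\le-B'(c)\le\Gamma f_c(c\mid W)$ almost everywhere. With $N=\int_0^1f_c(c\mid W)\,dc$, integration gives $N\le B(0)-B(1)\le\Gamma N$. The display at $(s,t)=(0,1)$ gives $1\le B(0)-B(1)\le\Gamma$. So $N$ lies in $[1/\Gamma,\Gamma]$.

By dominated convergence and Assumption 3.4, $f_c(c)=\mathbb E[f_c(c\mid W)]$ and $f_c(c)\,\mathbb E_c[Y^0]=\mathbb E[Y^0f_c(c\mid W)]$. Thus $\nu=\mathbb E[N]\in[1/\Gamma,\Gamma]$, and the error in the statement equals $|\mathbb E[Y^0(N-\nu)]|/\nu$. Since $0\le Y^0\le1$, this is at most $\mathbb E[(N-\nu)^+]/\nu$, which vanishes if $\Gamma=1$. If $\Gamma>1$, bound the convex function $(\cdot-\nu)^+$ by its chord on $[1/\Gamma,\Gamma]$ to get
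$$\frac{\mathbb E[(N-\nu)^+]}{\nu}\le\frac{(\Gamma-\nu)(\nu-1/\Gamma)}{\nu(\Gamma-1/\Gamma)}=\frac{\Gamma+1/\Gamma-\nu-1/\nu}{\Gamma-1/\Gamma}\le\frac{\Gamma-1}{\Gamma+1}.$$
The last step uses $\nu+1/\nu\ge2$. ∎
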